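\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\def \R {\mathbb{R}}
\def \Ex {\mathbb{E}}
\def \Kh {\widehat{K}}
\def \Wh {\widehat{W}}
\def \Lh {\widehat{L}}
\def \Ph {\widehat{P}}
\def \Qh {\widehat{Q}}
\def \lh {\widehat{\lambda}}
\def \vh {\widehat{\varphi}}
\def \xh {\widehat{x}}
\def \one {\mathbf{1}}
\def \im {\mathrm{i}}
\def \err {\mathrm{err}}
\def \exc {\mathrm{exc}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A Tight Bound for the Nystr\"{o}m Method\\ with Optimally Selected Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the rank-$r$ Nystr\"{o}m method can recover the best rank-$r$ approximation of an $N\times N$ kernel matrix with bounded diagonal when its $m$ columns may be chosen freely. For uniform sampling and a normalized eigengap $\Delta$, Mahdavi, Yang and Jin proved the Frobenius norm bound $O(N/(\Delta\sqrt m))$. We show that the worst-case error of the best $m$ columns is
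\[
\Theta\left(N\min\left\{\frac1{\sqrt r},\ \frac1{r\Delta\sqrt m},\ \frac1{\Delta m}\right\}\right)
\]
for all $r\le m$ and $0<\Delta\le 1/(2r)$, with universal constants. Thus $N/\sqrt m$ can be improved to $N/m$, and no further. The columns can be found with $O(m^2\log^3m)$ kernel evaluations, without any assumption on coherence, dimension or eigenvalue decay. When $m\le r^2$, on the other hand, no selection rule beats uniform sampling in the worst case by more than a constant factor. We also obtain a tight bound for the additional squared error that requires no eigengap.
\end{abstract}

\section{Introduction}

The Nystr\"{o}m method \citep{ws} builds a rank-$r$ approximation $\Kh_r$ of an $N\times N$ kernel matrix $K$ from $m$ of its columns. The natural benchmark is the best rank-$r$ approximation $K_r$. Mahdavi, Yang and Jin \citep{myj} proved that uniformly sampled columns give $\|K_r-\Kh_r\|_F=O(N/\sqrt m)$ when $K$ has a bounded diagonal and a large eigengap. They also observed that more elaborate sampling schemes have been proposed, but that uniform sampling tends to perform about as well.

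In this work we keep their estimator and their class of matrices, and find out how much can be gained by choosing the columns. The answer changes at $m=r^2$. Above this point, a selection based on vector balancing gives an error that decreases as $1/m$. Below it, uniform sampling is already optimal in the worst case. The upper bound rests on a new perturbation inequality in which the first-order error is weighted by the spectrum of $K$. The lower bound rests on a random frame for which all choices of columns fail simultaneously.

Section~\ref{sec-back} reviews earlier bounds and gives two examples that motivate the analysis. Section~\ref{sec-bounds} develops the upper and lower bounds, and Section~\ref{sec-conc} discusses what remains open. The longer proofs are in the appendices.

\section{Background and Motivation}\label{sec-back}

Let $K$ be positive semidefinite with $K_{i,i}\le1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K/N$, and let $\Delta=\lambda_r-\lambda_{r+1}$. The eigenvalues sum to at most one, so $\Delta\le\lambda_r\le1/r$. The analyses in \citep{dm,kmt} bound the additional error $\|K-\Kh_r\|_F-\|K-K_r\|_F$ by $O(N(r/m)^{1/4})$. The main theorem of \citep{myj} gives, with probability $1-\delta$,
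\begin{equation}\label{eqn:myj}
\|K_r-\Kh_r\|_F=O\left(\frac{N\ln(2/\delta)}{\Delta\sqrt m}\right)
\qquad\text{if}\quad \Delta>\frac{12\ln(2/\delta)}{\sqrt m}.
\end{equation}

A small example suggests that the rate in (\ref{eqn:myj}) comes from the independence of the samples. Use the linear kernel, with half of the data at $(\sqrt3/2,1/2)$ and half at $(\sqrt3/2,-1/2)$, so that $\Delta=1/2$ for $r=1$. Suppose $k_+$ and $k_-$ columns are taken from the two halves. The leading direction then turns by an angle $\vartheta$ with $\tan2\vartheta=\sqrt3|k_+-k_-|/m$, and the error is of order $N|k_+-k_-|/m$. Independent draws from any distribution leave an expected imbalance $\Omega(\sqrt m)$, whereas a deliberate choice leaves at most one. This raises the following question:

\medskip
{\it How small can the error be made by choosing the columns, if only a bounded diagonal and an eigengap are assumed?}
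\medskip

A second example shows that the proof of (\ref{eqn:myj}) cannot answer it. That proof bounds the error by the distance between two eigenprojections in feature space, and bounds this distance by the Hilbert--Schmidt distance between two integral operators. Take the features $x_i=(\mathbf e_0+\mathbf e_i)/\sqrt2$, where the $\mathbf e_i$ are orthonormal. Again $\Delta=1/2$ for $r=1$. As $N\to\infty$ the leading eigenfunction tends to $\mathbf e_0$, whose distance from the span of any $m$ features is at least $(m+1)^{-1/2}$. Both intermediate quantities are therefore $\Omega(m^{-1/2})$ for every choice of columns. We will show that the matrix error can nevertheless be made $O(N/(\Delta m))$ for every kernel matrix.

Our selection procedure belongs to the family of discrepancy-based coresets and kernel thinning \citep{pt,dwm,sdm}. The closest work is that of Carrell et al.\ \citep{lrt}, who thin a dataset with the Gram--Schmidt walk \citep{bdgl}. Applied to the squared kernel, their results improve the Hilbert--Schmidt distance when the corresponding matrix is close to low rank. By the second example, some such assumption is unavoidable for that distance. To our knowledge, a rate of $1/m$ for $\|K_r-\Kh_r\|_F$ has not been obtained before under the assumptions of \citep{myj} alone.

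Lower bounds that hold for every choice of columns were given by Jin et al.\ \citep{jin}, who show that the spectral norm error of the untruncated method can be $\Omega(N/m)$, and by Wang and Zhang \citep{wz}. These bounds measure the part of $K$ that the selected columns fail to span. Our hard matrices have rank $2r$ and are spanned by $2r$ columns. The difficulty lies entirely in identifying the leading eigenspace, and this produces the dependence on $\Delta$ and the change at $m=r^2$.

The guarantees for determinantal and leverage score sampling \citep{bw,gm,mm} mainly concern the untruncated method. One can also truncate the whole Nystr\"{o}m approximation instead of its $m\times m$ core, which gives relative error bounds in trace norm \citep{tyuc,wgm}; see also \citep{pb}. That is a different estimator, whose $r$ features depend on all $Nm$ sampled entries, and our lower bound does not apply to it. We study the estimator of \citep{dm,kmt,myj}, whose features are computed from the core alone.

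\section{Approximation Error Bounds for Selected Columns}\label{sec-bounds}

Write $K_{i,j}=\langle x_i,x_j\rangle$, where the features $x_1,\dots,x_N$ lie in the unit ball of a Euclidean space of dimension greater than $r$. A \emph{selection} is a nonempty list $\xh_1,\dots,\xh_m$ of these features. Repetitions are allowed, as in sampling with replacement. Let $\Kh=[\langle\xh_i,\xh_j\rangle]_{m\times m}$ and $K_b=[\langle x_i,\xh_j\rangle]_{N\times m}$. The Nystr\"{o}m approximation is
\[
\Kh_r=K_b\Wh K_b^\top,
\]
where $\Wh$ is the pseudoinverse of a best approximation of $\Kh$ of rank at most $r$. Ties between eigenvalues may be broken arbitrarily. In a \emph{rescaled selection}, each $\xh_j$ is first multiplied by an arbitrary positive number. This covers the importance weights used in \citep{dm}.

Throughout, $1\le r\le m$, and $a\lesssim b$ means $a\le Cb$ for a universal constant $C$. We write $[A,B]=AB-BA$ and
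\[
\epsilon=\min\left\{\frac1{\sqrt m},\frac rm\right\}.
\]

\subsection{Preliminaries}

The integral operators of the data and of the selection are
\[
L=\frac1N\sum_{i=1}^Nx_ix_i^\top,\qquad \Lh=\frac1m\sum_{j=1}^m\xh_j\xh_j^\top .
\]
Both have trace at most one. Let $(\lambda_j,\varphi_j)$ and $(\lh_j,\vh_j)$ be their eigenpairs in descending order. Let $P$ project onto the span of $\varphi_1,\dots,\varphi_r$. Let $\Ph$ project onto the span of those $\vh_j$ with $j\le r$ and $\lh_j>0$. Set
\[
Q=I-P,\qquad \Qh=I-\Ph,\qquad D=P-\Ph,\qquad E=\Lh-L .
\]
We study the two normalized errors
\[
\err=\frac{\|K_r-\Kh_r\|_F}{N},\qquad
\exc=\frac{\|K-\Kh_r\|_F^2-\|K-K_r\|_F^2}{N^2}.
\]
The following identities are a form of Proposition~1 in \citep{myj}.

\begin{prop}\label{prop:1}
We have $\|K-K_r\|_F=N\|QL\|_F$, $\|K-\Kh_r\|_F=N\|\Qh L\Qh\|_F$, and $\err=\|L^{1/2}DL^{1/2}\|_F$.
\end{prop}
\begin{proof}
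Let $X$ and $\widehat X$ have rows $x_i^\top$ and $\xh_j^\top$. Their singular value decompositions give $K_r=XPX^\top$ and $\widehat X^\top\Wh\widehat X=\Ph$, so $\Kh_r=X\Ph X^\top$. Now apply $\|XMX^\top\|_F^2=N^2\tr(LMLM)$ to $M=Q,\Qh,D$.
\end{proof}

A random vector $Y$ in a Euclidean space is \emph{$\Sigma$-subgaussian} if $\Ex e^{\langle Z,Y\rangle}\le e^{\langle Z,\Sigma Z\rangle/2}$ for every $Z$. Matrices carry the Frobenius inner product. We use the following result.

\begin{lemma}[Gram--Schmidt walk; Theorem 1.3 of \citep{bdgl}]\label{lem:gs}
There is a polynomial-time randomized algorithm that, given vectors $v_1,\dots,v_b$ of norm at most one, outputs signs $s_j\in\{-1,1\}$ such that $\sum_js_jv_j$ is $40I$-subgaussian.
\end{lemma}

The signed sum lies in the span of the $v_j$, so $I$ may be replaced by the projection onto that span. The Gram matrix of the $v_j$ is enough to run the algorithm.

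\subsection{Bounding the Operator Error by Vector Balancing}

Let $J=\lceil\log_2m\rceil$ and $n_k=2^km$. The \emph{balanced selection} is constructed as follows.
\begin{enumerate}
\item Draw a list $\mathcal S_J$ of $n_J$ data points independently and uniformly.
\item For $k=J,\dots,1$, arrange $\mathcal S_k$ in $n_{k-1}$ pairs. Divide the pairs into as few groups as possible, each with at most $b_k=\lceil k^2m/2^k\rceil$ pairs. Independently in each group, apply Lemma~\ref{lem:gs} to the matrices $\frac12(xx^\top-x'x'^\top)$, one for each pair $(x,x')$. Keep $x$ if its pair receives the sign $+1$, and keep $x'$ otherwise. The kept points form $\mathcal S_{k-1}$.
\item Output the $m$ points of $\mathcal S_0$.
\end{enumerate}
This is a variant of the GS-Thin and GS-Compress procedures of \citep{lrt}, the latter of which builds on \citep{sdm}. The group sizes are chosen to keep the cost nearly quadratic without losing a logarithm in accuracy. Since $\langle xx^\top,x'x'^\top\rangle=\langle x,x'\rangle^2$, the procedure needs $O(\sum_kn_kb_k)=O(m^2\log^3m)$ kernel evaluations and a number of operations polynomial in $m$. It does not use $r$ or $\Delta$.

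We measure $E$ in two ways:
\[
\eta=\|E\|_F,\qquad \rho=\|L^{1/2}EL^{1/2}\|_F .
\]
The next theorem shows that balancing keeps $\eta$ at its usual size and makes $\rho$ much smaller.

\begin{thm}\label{thm:bal}
Fix an orthogonal projection $\Pi$ and $\delta\in(0,1)$, and let $\ell=\ln(2/\delta)$. With probability at least $1-\delta$, the balanced selection satisfies
\[
\eta\lesssim\sqrt{\frac\ell m},\qquad
\rho\lesssim\frac{\sqrt\ell}m,\qquad
\|\Pi E\Pi\|_2\lesssim\frac{\sqrt{\ell\,\rank\Pi}}m .
\]
The first bound also holds for $m$ independent uniform samples.
\end{thm}
\begin{proof}
Let $Y$ be $\Sigma$-subgaussian with $\tr\Sigma\le t$, and let $g$ be an independent standard Gaussian vector. As in \citep{hkz},
\begin{equation}\label{eqn:psi}
\Ex e^{\|Y\|^2/(4t)}=\Ex e^{\langle g,Y\rangle/\sqrt{2t}}\le\Ex e^{\langle g,\Sigma g\rangle/(4t)}\le\sqrt2 .
\end{equation}
Thus $\|Y\|_{\psi_2}\le2\sqrt t$, where $\|Y\|_{\psi_2}$ is the norm $\inf\{s>0:\Ex e^{\|Y\|^2/s^2}\le2\}$.

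Let $L^{(k)}$ be the average of $xx^\top$ over $\mathcal S_k$. Then $E=Y_*+\sum_{k=1}^JY_k$, where $Y_*=L^{(J)}-L$ and $Y_k=L^{(k-1)}-L^{(k)}$. By Hoeffding's lemma, $Y_*$ is $n_J^{-1}I$-subgaussian. Also $\Ex\|Y_*\|_F^2\le1/n_J$, so the bounded differences inequality gives $\|Y_*\|_{\psi_2}\lesssim n_J^{-1/2}$. With $m$ in place of $n_J$, this proves the last claim of the theorem.

The matrix $Y_k$ is $1/n_{k-1}$ times the total of the signed sums in round $k$. Conditionally on the preceding rounds, it is therefore $\Sigma_k$-subgaussian, where $\Sigma_k$ is $40n_{k-1}^{-2}$ times the sum of the projections onto the spans of the groups. There are at most $n_{k-1}/b_k+1\le4^k/k^2$ groups, and their dimensions sum to at most $n_{k-1}$. Hence
\[
\|\Sigma_k\|_2\le\frac{160}{k^2m^2},\qquad \tr\Sigma_k\le\frac{40}{n_{k-1}} .
\]
The trace bounds, (\ref{eqn:psi}) and the triangle inequality give $\|E\|_{\psi_2}\lesssim\sum_{k=0}^Jn_k^{-1/2}\lesssim m^{-1/2}$. This bounds $\eta$.

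The spectral norm bounds, successive conditioning and $n_J\ge m^2$ show that $E$ is $265m^{-2}I$-subgaussian. So $L^{1/2}EL^{1/2}$ is $265m^{-2}(L\otimes L)$-subgaussian. Since $\tr(L\otimes L)\le1$, inequality (\ref{eqn:psi}) bounds $\rho$.

Finally, $\|\Pi E\Pi\|_2\le2\max_u|\langle uu^\top,E\rangle|$, where $u$ ranges over a $1/4$-net of the unit sphere in the range of $\Pi$. The net can be taken of size at most $9^{\rank\Pi}$, and a union bound completes the proof.
\end{proof}

\subsection{Bounding the Approximation Error by the Weighted Operator Error}

The analysis in \citep{myj} gives $\err\lesssim\eta/\Delta$ when $\Delta>3\eta$. We show that $\eta$ is needed only to second order, and that the first-order term is $\rho$. No relation between $\Delta$ and $\eta$ is required.

\begin{thm}\label{thm:pert}
For every selection, if $\Delta>0$, we have
\begin{equation}\label{eqn:err}
\err\le\min\left\{\frac2{\sqrt r}+\eta,\ \frac{5\eta}{r\Delta},\ \frac{80(\rho+\eta^2)}\Delta\right\}.
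\end{equation}
Let $\Pi$ be the spectral projection of $L$ for the eigenvalues greater than $\lambda_r/2$. For every selection and every $\Delta\ge0$, we have
\begin{equation}\label{eqn:exc}
\exc\lesssim\min\left\{\eta^2+\frac\eta{\sqrt r},\ \sqrt r\,\eta^2+r\lambda_r\|\Pi E\Pi\|_2\right\}.
\end{equation}
\end{thm}
We prove Theorem~\ref{thm:pert} in Appendix A. By Theorem~\ref{thm:bal}, both $\rho$ and $\eta^2$ are $O(1/m)$ for the balanced selection, even though $\|D\|_2$ may remain of order $m^{-1/2}$.

\subsection{Bounding the Approximation Error from Below by a Random Frame}

A lower bound on $E$ does not imply a lower bound on the error. A selection may distort $L$ deliberately, so as to enlarge the eigengap, or give up a few eigenvectors to recover the others. To exclude these strategies, we construct vectors such that every substantial change of their weights moves the leading eigenspace.

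In this subsection $P$ is the projection onto the first $r$ coordinates of $\R^{2r}$. For $z_1,\dots,z_n\in\R^{2r}$ and $y\in\R^n$, define
\[
A(y)=\sum_{a=1}^ny_az_az_a^\top,\qquad G(y)=(A(y)-\im I)^{-1},\qquad \Phi(y)=\sum_{a=1}^n\min\{y_a^2,1\},
\]
where $\im=\sqrt{-1}$. We work with the resolvent $G(y)$ because it stays bounded when some weights are huge. Let $v(G)=\min_{\tau\in\mathbb C}\|G-\tau I\|_F$.

\begin{lemma}\label{lem:frame}
There are universal constants $c_0\in(0,1)$ and $C_0\ge4$ with the following property. If $C_0r\le n\le c_0r^2$, there exist $z_1,\dots,z_n\in\R^{2r}$ such that:
\begin{itemize}
\item[(a)] $A(\one)=\frac n{2r}I$, and $\|Pz_a\|^2,\|Qz_a\|^2\le0.6$ for every $a$;
\item[(b)] $\|[G(y),P]\|_F\ge\frac12v(G(y))-10^{-3}\sqrt r$ for every $y$ with $\Phi(y)\le r/2$;
\item[(c)] $\|G(y)-\im I\|_F\ge\sqrt r/50$ for every $y$ with $\Phi(y)=r/2$.
\end{itemize}
\end{lemma}
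Appendix B contains the proof. We give these vectors multiplicities whose proportions cannot be reproduced by $m$ columns. This leads to the next theorem, which is proved in Appendix C.

\begin{thm}\label{thm:low}
Let $1\le r\le m$ and $0<\Delta\le1/(2r)$. There are datasets in the unit ball of $\R^{2r}$, of arbitrarily large size, with $L=\frac1{8r}I+\Delta P$, on which every selection of at most $m$ columns satisfies
\[
\|D\|_F\gtrsim\min\left\{\sqrt r,\ \frac\epsilon\Delta\right\}.
\]
If $m\le c_1r^2$, where $c_1>0$ is universal, the same holds for every rescaled selection of at most $m$ columns.
\end{thm}

Theorems~\ref{thm:bal}, \ref{thm:pert} and \ref{thm:low} together give our main result.

\begin{thm}\label{thm:main}
Let $1\le r\le m$, and define
\[
\mathcal E=\min\left\{\frac1{\sqrt r},\ \frac1{r\Delta\sqrt m},\ \frac1{\Delta m}\right\},\qquad
\mathcal F=\min\left\{\frac1{\sqrt{rm}},\ \frac{\sqrt r}m\right\}.
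\]
\begin{itemize}
\item[(i)] For every kernel matrix with $K_{i,i}\le1$, the balanced selection satisfies, with probability at least $1-\delta$,
\begin{align*}
\|K_r-\Kh_r\|_F&\lesssim N\mathcal E\ln(2/\delta)\qquad\text{if }\Delta>0,\\
\|K-\Kh_r\|_F^2-\|K-K_r\|_F^2&\lesssim N^2\mathcal F\ln(2/\delta).
\end{align*}
If $m\le r^2$, uniform sampling satisfies the same bounds.
\item[(ii)] For every $\Delta\in(0,1/(2r)]$, there are arbitrarily large kernel matrices with $K_{i,i}\le1$ and eigengap $\Delta$ on which every selection of at most $m$ columns has
\[
\|K_r-\Kh_r\|_F\gtrsim N\mathcal E .
\]
For $\Delta=\mathcal F/2$, every such selection also has
\[
\|K-\Kh_r\|_F^2-\|K-K_r\|_F^2\gtrsim N^2\mathcal F .
\]
If $m\le c_1r^2$, both lower bounds extend to rescaled selections.
\end{itemize}
\end{thm}
\begin{proof}
For (i), substitute Theorem~\ref{thm:bal} into Theorem~\ref{thm:pert} and use $r\le m$. For the last term of (\ref{eqn:exc}), note that $\lambda_r\rank\Pi\le2$ and $\lambda_r\le1/r$, so $r\lambda_r\sqrt{\rank\Pi}\le\sqrt{2r}$. If $m\le r^2$, the last entries of the minima defining $\mathcal E$ and $\mathcal F$ can be dropped. The remaining entries use only the bound on $\eta$, which also holds for uniform sampling.

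For (ii), take the datasets of Theorem~\ref{thm:low}. Since $L\succeq I/(8r)$, Proposition~\ref{prop:1} gives $\err\ge\|D\|_F/(8r)\gtrsim\mathcal E$. Since $\rank\Ph\le r$, we have $\rank\Qh\ge r$ and $\|D\|_F^2\le2\tr(\Qh P)$. Expanding $\|\frac1{8r}\Qh+\Delta\Qh P\Qh\|_F^2$ therefore gives
\[
\exc\ge\frac\Delta{4r}\tr(\Qh P)\ge\frac\Delta{8r}\|D\|_F^2 .
\]
The value $\Delta=\mathcal F/2=\epsilon/(2\sqrt r)$ is at most $1/(2r)$. For this value $\|D\|_F^2\gtrsim r$, and hence $\exc\gtrsim\mathcal F$.
\end{proof}

\paragraph{Remark} In the setting of \citep{myj}, where $\Delta=\Omega(1)$, Theorem~\ref{thm:main} shows that $\Theta(1/\tau)$ columns are necessary and sufficient for a small error $\tau N$. Independent sampling needs $\Omega(1/\tau^2)$ columns, by the first example of Section~\ref{sec-back}. The eigengap cannot be dispensed with if the goal is to recover $K_r$: when $\Delta\le\mathcal F/2$, every selection has error $\Omega(\|K_r\|_F)$ on our matrices. It can be dispensed with if the goal is only to approximate $K$. For fixed $r$ and $\|K-K_r\|_F=\Omega(N)$, part (i) gives $\|K-\Kh_r\|_F\le\|K-K_r\|_F+O(N/m)$ even when $\Delta=0$.

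\section{Conclusion}\label{sec-conc}

We have determined, up to universal constants, the worst-case error of the rank-$r$ Nystr\"{o}m method under the best choice of columns. The rate $N/\sqrt m$ of \citep{myj} improves to $N/m$, at a selection cost that does not depend on $N$. For $m\le r^2$, no choice of columns improves the worst-case rate of uniform sampling. Two questions are not settled here. One is the optimal error of rescaled selections when $m>c_1r^2$. The other is the optimal additional error, without squares, when $m>r^2$ and $\|K-K_r\|_F$ may be very small.

\appendix
\section*{Appendix A: Proof of Theorem~\ref{thm:pert}}

Let $\mu=\lambda_r$ and $\nu=\max\{\mu,\lh_{r+1}\}$. The trace bounds and Weyl's inequality give
\[
\Delta\le\mu\le\nu\le\min\{1/r,\ \mu+\eta\}.
\]
Let $a_j=\|D\varphi_j\|^2$. We have $D\varphi_j=\Qh\varphi_j$ for $j\le r$ and $D\varphi_j=-\Ph\varphi_j$ for $j>r$. So $\langle\varphi_j,D\varphi_j\rangle$ equals $a_j$ in the first case and $-a_j$ in the second. Since $\tr D\ge0$, we have $\sum_{j\le r}a_j\ge\sum_{j>r}a_j$. Also $\tr(\Lh D)\le0$, by the choice of $\Ph$. These facts give the standard curvature inequality (see \citep{vl})
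\begin{equation}\label{eqn:curv}
\frac\Delta2\|D\|_F^2\le\tr(LD)\le-\tr(ED)\le\eta\|D\|_F .
\end{equation}
If $\lambda_j>2\nu$, then $j\le r$ and $(\Lh-\lambda_jI)\Qh\varphi_j=\Qh E\varphi_j$. As $\Lh\preceq\nu I$ on the range of $\Qh$, we obtain $\lambda_j^2a_j\le4\|E\varphi_j\|^2$. Hence
\begin{equation}\label{eqn:big}
\sum_{j:\lambda_j>2\nu}\lambda_j^2a_j\le4\eta^2 .
\end{equation}

\paragraph{The first two bounds in (\ref{eqn:err}).}
We have $\|QL\|_F^2\le\lambda_{r+1}\le1/r$, and likewise $\|\Qh\Lh\|_F^2\le1/r$. Therefore $\err\le\|QL\|_F+\|\Qh L\Qh\|_F\le2/\sqrt r+\eta$. Next, by $2\lambda_i\lambda_j\le\lambda_i^2+\lambda_j^2$, (\ref{eqn:big}) and (\ref{eqn:curv}),
\begin{equation}\label{eqn:crude}
\err^2\le\sum_j\lambda_j^2a_j\le4\eta^2+4\nu^2\|D\|_F^2\le\frac{20\nu^2\eta^2}{\Delta^2}.
\end{equation}
Since $\nu\le1/r$, this gives the second bound.

\paragraph{The third bound in (\ref{eqn:err}).}
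If $\mu\le8\eta$, then $\nu\le9\eta$ and (\ref{eqn:crude}) suffices. Assume $\eta<\mu/8$. Then $\lh_r\ge7\mu/8$, $\rank\Ph=r$ and $\nu\le9\mu/8$. Let $T=I-\Pi$, so that $T\preceq Q$ and $L\preceq(\mu/2)I$ on the range of $T$. For $i\le r$ we have
\begin{equation}\label{eqn:eig}
(\lh_iI-L)\vh_i=E\vh_i .
\end{equation}
Applying $T$ gives $(3\mu/8)\|T\vh_i\|\le\|E\vh_i\|$, and so
\begin{equation}\label{eqn:tail}
\|T\Ph\|_F\le3\eta/\mu .
\end{equation}
Write $\zeta=\rho+\eta^2$. Inserting $I=\Pi+T$ after $E$, we get
\begin{equation}\label{eqn:res}
\|QL^{1/2}E\Ph\|_F\le\|L^{1/2}E\Pi\|_F+\sqrt\mu\,\eta\|T\Ph\|_F
\le\frac{\sqrt2\rho+3\eta^2}{\sqrt\mu}\le\frac{3\zeta}{\sqrt\mu}.
\end{equation}

We now bound
\[
\omega^2=\sum_{i\le r}\lh_i\|QL^{1/2}\vh_i\|^2 .
\]
First consider the indices with $\lh_i\ge\mu-\Delta/2$. The function $s/(s-\lambda_{r+1})^2$ decreases for $s>\lambda_{r+1}$, so (\ref{eqn:eig}) gives
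\[
\lh_i\|QL^{1/2}\vh_i\|^2\le\frac{\lh_i\|QL^{1/2}E\vh_i\|^2}{(\lh_i-\lambda_{r+1})^2}\le\frac{4\mu}{\Delta^2}\|QL^{1/2}E\vh_i\|^2 .
\]
By (\ref{eqn:res}), these indices contribute at most $36\zeta^2/\Delta^2$. Each remaining index contributes at most $\mu^2$. By Cauchy interlacing and $PLP\succeq\mu P$, the number $\lh_i-\mu$ is at least the $i$th largest eigenvalue of the compression of $E$ to the range of $P$. The number of remaining indices is thus at most $4\|PEP\|_F^2/\Delta^2\le4\rho^2/(\mu\Delta)^2$. It follows that
\begin{equation}\label{eqn:omega}
\omega^2\le40\zeta^2/\Delta^2 .
\end{equation}

Let $Y=L^{1/2}DL^{1/2}$. By symmetry, $\err\le\sqrt2\|QY\|_F+\|PYP\|_F$. Since $QD=-Q\Ph$ and $\Ph L\Ph\preceq\Ph(\Lh+\eta I)\Ph\preceq2\Ph\Lh\Ph$, we have $\|QY\|_F^2\le2\omega^2$.

The remaining block is $PYP=L^{1/2}P\Qh PL^{1/2}$, which has the same Frobenius norm as $\Qh PL\Qh$. We have $0\preceq PL\preceq2\nu P+\sum_{\lambda_j>2\nu}\lambda_j\varphi_j\varphi_j^\top$. Together with (\ref{eqn:big}), this gives
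\[
\|PYP\|_F\le3\mu\|\Qh P\Qh\|_F+2\eta^2/\mu .
\]
Because $P$ and $\Ph$ have equal ranks, $\Qh P\Qh$ and $\Ph Q\Ph$ have the same nonzero eigenvalues, namely the nonzero squared sines of the principal angles. Moreover, $\omega^2\ge\frac{7\mu}8\cdot\frac\mu2\|(Q-T)\Ph\|_F^2$. Hence
\[
\|\Qh P\Qh\|_F=\|\Ph Q\Ph\|_F\le\|T\Ph\|_F^2+\|(Q-T)\Ph\|_F\le\frac{9\eta^2}{\mu^2}+\frac{2\omega}\mu .
\]
Altogether $\err\le8\omega+29\eta^2/\mu$. By (\ref{eqn:omega}) and $\Delta\le\mu$, this is at most $80\zeta/\Delta$.

\paragraph{The bounds in (\ref{eqn:exc}).}
Since $\|\Qh L\Qh\|_F^2\le\tr(L^2\Qh)$, we have $\exc\le\tr(L^2D)$. For $p=1,2$,
\[
\tr(L^pD)=\sum_j|\lambda_j^p-\mu^p|\,a_j+\mu^p\tr D ,
\]
and every term is nonnegative. We use (\ref{eqn:big}) for the terms with $\lambda_j>2\nu$, and $\lambda_j+\mu\le3\nu$ for the others. This gives
\[
\exc\le4\eta^2+3\nu\tr(LD).
\]
By (\ref{eqn:curv}), $\tr(LD)\le\sqrt{2r}\,\eta$. With $\nu\le1/r$, this proves the first bound. It also proves the second when $\mu\le8\eta$, since then $\nu\le9\eta$.

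If $\eta<\mu/8$, write $D=\Pi D\Pi+TD+\Pi DT$. The trace norm of $D$ is at most $2r$, and $TD=-T\Ph$. Inequality (\ref{eqn:tail}) did not use $\Delta>0$, so
\[
\tr(LD)\le-\tr(ED)\le2r\|\Pi E\Pi\|_2+6\eta^2/\mu .
\]
Since $\nu\le9\mu/8$, the second bound follows. \qed

\section*{Appendix B: Proof of Lemma~\ref{lem:frame}}

Let $d=2r$ and $\theta=10^{-5}$. The letters $c,C$ denote positive universal constants. The hypothesis implies $r\ge C_0/c_0$, so we may assume that $r$ is as large as needed. We use three standard facts.
\begin{itemize}
\item A $1$-Lipschitz function $f$ of independent $N(0,1/d)$ variables has variance at most $1/d$, and $\Pr(f\le\Ex f-u)\le e^{-du^2/2}$ \citep{ledoux}.
\item A function $f$ on $SO(d)$ that is $1$-Lipschitz in Frobenius norm satisfies $\Pr(|f-\Ex f|\ge u)\le2e^{-cdu^2}$ under Haar measure \citep[Chapter 5]{meckes}.
\item The second moment matrix of $n\ge Cd/\theta^2$ independent standard Gaussian vectors in $\R^d$ is within $\theta$ of $I$ in spectral norm, with probability at least $0.99$ \citep[Section 4.7]{vershynin}.
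\end{itemize}

Let $g_1,\dots,g_n$ be independent $N(0,I/d)$ vectors in $\R^d$. Define $A_0(y)$ and $G_0(y)$ as $A(y)$ and $G(y)$, with $g_a$ in place of $z_a$. Let $S=\frac dnA_0(\one)$. Let $\Omega$ be the event that
\begin{itemize}
\item $\|S-I\|_2\le\theta$;
\item $\|Pg_a\|^2,\|Qg_a\|^2\le0.51$ for all $a$;
\item each $g_a$ is at distance at least $r^{-2}$ from the span of any $\lfloor r/2\rfloor$ of the others.
\end{itemize}
The second condition fails with probability at most $2ne^{-cr}$. For the third, there are at most $n^{r/2+1}\le r^{r+2}$ choices of indices. Each fails with probability at most $(2r^{-5/2})^r$, because the orthogonal complement of the span has dimension at least $r$. Thus $\Pr(\Omega)\ge0.9$ when $C_0$ is large.

\paragraph{Step 1: a finite set of weights.}
Let $s=\theta\sqrt{r/n}$. Let $\mathcal N$ consist of all sums $y'+y''$ of the following form. The vector $y'$ lies in $s\mathbb Z^n$ and has $\|y'\|\le\sqrt r$. The vector $y''$ has at most $r/2$ nonzero entries, whose reciprocals lie in $r^{-10}\mathbb Z\cap[-1,1]$. This set does not depend on the $g_a$. A ball of radius $\sqrt n/\theta$ in $\R^n$ contains at most $(C/\theta)^n$ integer points, so
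\begin{equation}\label{eqn:net}
\ln|\mathcal N|\le Cn+Cr\ln r .
\end{equation}
We claim that on $\Omega$, for every $y$ with $\Phi(y)\le r/2$, there is $\tilde y\in\mathcal N$ with
\begin{equation}\label{eqn:approx}
\|G_0(y)-G_0(\tilde y)\|_F\le2\theta\sqrt r,\qquad
\sqrt{\Phi(\tilde y)}\ge\sqrt{\Phi(y)}-\theta\sqrt r .
\end{equation}

Let $H=\{a:|y_a|>1\}$, so that $|H|\le r/2$. Let $y^\circ$ be $y$ with the entries in $H$ set to zero. For $a\in H$, the event $\Omega$ provides a vector $u$ with $\|u\|\le r^2$, $\langle u,g_a\rangle=1$, and $\langle u,g_b\rangle=0$ for $b\in H\setminus\{a\}$. Then $y_ag_a=A_0(y)u-A_0(y^\circ)u$. Both $G_0(y)$ and $G_0(y)A_0(y)$ have spectral norm at most one, and $\|A_0(y^\circ)\|_2\le2n$. Therefore
\[
\left\|\frac{\partial G_0(y)}{\partial(1/y_a)}\right\|_F=\|y_aG_0(y)g_a\|^2\le(1+2n)^2r^4\le9r^8 ,
\]
whatever the nonzero values of the entries in $H$. Round each $1/y_a$ with $a\in H$ away from zero to a multiple of $r^{-10}$. This leaves $\Phi$ unchanged and changes $G_0$ by at most $5/r\le\theta\sqrt r$ in Frobenius norm.

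For the other entries we use random rounding, as in \citep{kl}. Round each of them independently and without bias to an adjacent multiple of $s$. The error vector $\xi$ always has $\|\xi\|\le\theta\sqrt r$, and
\[
\Ex\|A_0(\xi)\|_F^2\le\frac{s^2}4\sum_a\|g_a\|^4\le\theta^2r .
\]
Fix an outcome with $\|A_0(\xi)\|_F\le\theta\sqrt r$. By the resolvent identity, it changes $G_0$ by at most $\theta\sqrt r$. Since $\|y^\circ+\xi\|\le\sqrt r$ and $\sqrt\Phi$ is $1$-Lipschitz, the claim follows.

\paragraph{Step 2: the commutator for fixed weights.}
Fix $y$. The law of $G_0=G_0(y)$ is invariant under conjugation by an independent Haar matrix $O\in SO(d)$. Condition on $G_0$, and let $f(O)=\|[OG_0O^\top,P]\|_F$. Taking a commutator with an orthogonal projection does not increase the Frobenius norm, so $f$ is $2$-Lipschitz.

The matrix $G_0$ has a real orthonormal eigenbasis. For $j\ne k$,
\[
\Ex O_{1j}^2O_{2j}^2=\frac1{d(d+2)},\qquad
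\Ex O_{1j}O_{2j}O_{1k}O_{2k}=\frac{-1}{(d-1)d(d+2)} .
\]
Hence each off-diagonal entry of $OG_0O^\top$ has mean squared modulus $v(G_0)^2/((d-1)(d+2))$. The commutator contains $2r^2$ such entries, so $\Ex f^2\ge v(G_0)^2/4$. Concentration on $SO(d)$ shows that $f$ has variance $O(1/d)$, and thus $\Ex f\ge v(G_0)/2-C/\sqrt d$. Applying concentration once more, we find that
\begin{equation}\label{eqn:fixb}
\|[G_0(y),P]\|_F\ge\tfrac12v(G_0(y))-\theta\sqrt r
\end{equation}
fails with probability at most $2e^{-cr^2}$.

\paragraph{Step 3: the spectrum for fixed weights.}
For a matrix $M$ with singular values $s_j$, let $h(M)=(\sum_j\min\{s_j^2,1\})^{1/2}$. By Mirsky's inequality, $h$ is $1$-Lipschitz in Frobenius norm. Let $M$ be a fixed matrix with $n$ columns and $h(M)^2\ge\beta r$, where $1/64\le\beta\le1$. Let $U$ be an $n\times r$ matrix of independent $N(0,1/d)$ entries. We claim that
\begin{equation}\label{eqn:h}
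\Pr\left(h(MU)^2<\beta r/16\right)\le e^{-\beta r^2/16}.
\end{equation}
Decreasing the singular values of $M$ cannot increase $h(MU)$. We may therefore assume that $\Gamma=M^\top M$ satisfies $\Gamma\preceq I$ and $\tr\Gamma=\beta r$. For $Z=U^\top\Gamma U$,
\[
\Ex\tr Z=\frac{\beta r}2,\qquad
\Ex\tr Z^2=\frac{r(\tr\Gamma)^2+r(r+1)\tr\Gamma^2}{d^2}\le\frac{3\beta r}4 .
\]
Since $\min\{x,1\}\ge x-x^2/4$, we get $\Ex h(MU)^2\ge5\beta r/16$. The variance of $h(MU)$ is at most $1/d\le\beta r/16$, so its mean is at least $\sqrt{\beta r}/2$. Gaussian concentration now gives (\ref{eqn:h}).

Fix $y$ with $\Phi(y)\ge r/4$. Let the rows of $U$ and $V$ hold the first and last $r$ coordinates of the $g_a$, respectively. Apply (\ref{eqn:h}) to $\diag(y)$ and $U$, with $\beta=1/4$. Conditionally on $U$, apply it to $U^\top\diag(y)$ and $V$, with $\beta=1/64$. The matrix $U^\top\diag(y)V$ is a block of $A_0(y)$. So $h(A_0(y))^2\ge r/1024$, except with probability $2e^{-cr^2}$. In that case the eigenvalues $t_j$ of $A_0(y)$ satisfy
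\begin{equation}\label{eqn:fixc}
\|G_0(y)-\im I\|_F^2=\sum_j\frac{t_j^2}{1+t_j^2}\ge\frac{h(A_0(y))^2}2\ge\frac r{46^2}.
\end{equation}

\paragraph{Step 4: union bound and normalization.}
By (\ref{eqn:net}), if $c_0$ is small enough, there is an outcome in $\Omega$ for which (\ref{eqn:fixb}) holds for all $y\in\mathcal N$, and (\ref{eqn:fixc}) holds for all $y\in\mathcal N$ with $\Phi(y)\ge r/4$. Fix this outcome and set $z_a=S^{-1/2}g_a$. Property (a) follows from the definition of $\Omega$.

We have $G(y)=S^{1/2}(A_0(y)-\im S)^{-1}S^{1/2}$ and $\|(A_0(y)-\im S)^{-1}\|_2\le1/(1-\theta)$. The resolvent identity then gives $\|G(y)-G_0(y)\|_2\le3\theta$ for every $y$. Combined with (\ref{eqn:approx}), this yields
\[
\|G(y)-G_0(\tilde y)\|_F\le7\theta\sqrt r\qquad\text{whenever }\Phi(y)\le r/2 .
\]
If $\Phi(y)=r/2$, then also $\Phi(\tilde y)\ge r/4$. The functions $\|[\,\cdot\,,P]\|_F$, $v(\cdot)$ and $\|\cdot-\im I\|_F$ are $1$-Lipschitz. Hence (b) and (c) follow from (\ref{eqn:fixb}) and (\ref{eqn:fixc}) applied to $\tilde y$. \qed

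\section*{Appendix C: Proof of Theorem~\ref{thm:low}}

\paragraph{The dataset.}
Let $n$ be even, let $z_1,\dots,z_n$ satisfy property (a) of Lemma~\ref{lem:frame}, and let $q\ge100$ be an integer. They are specified below. Set $w_a=1$ for odd $a$, $w_a=1+1/q$ for even $a$, and $\bar w=1+1/(2q)$. Let $B=(I+8r\Delta P)^{1/2}$, so that $I\preceq B^2\preceq5I$. For each $a$, the dataset contains $qw_a$ copies of
\[
x_a=\frac12\sqrt{\frac{\bar w}{w_a}}\,Bz_a .
\]
By (a), $\|x_a\|^2\le\frac{1.005}4(5\cdot0.6+0.6)<1$ and
\[
L=\frac1{4n}BA(\one)B=\frac1{8r}I+\Delta P .
\]
Replicating the dataset makes $N$ arbitrarily large and changes nothing below.

Suppose a selection contains $k_a$ copies of $x_a$, with $1\le\sum_ak_a\le m$, and put $y_a=k_a/w_a$. Then $\Lh$ is a positive multiple of $BA(y)B$, and $\Ph$ commutes with this matrix. For a rescaled selection the same holds for some $y\ge0$ with at most $m$ nonzero entries.

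\paragraph{Large rank.}
Let $r\ge r_0$, where $r_0$ is a sufficiently large universal constant. Set
\[
n=\min\left\{2\lceil C_0m\rceil,\ 2\lfloor c_0r^2/2\rfloor\right\},\qquad q=100\lceil m/n\rceil .
\]
Then $C_0r\le n\le c_0r^2$, and we take the $z_a$ from Lemma~\ref{lem:frame}. Note that
\begin{equation}\label{eqn:qn}
q\sqrt n\lesssim\sqrt n+m/\sqrt n\lesssim\sqrt m+m/r\lesssim1/\epsilon .
\end{equation}

We first show that $y$ is not close to a constant vector. For every $t>0$,
\begin{equation}\label{eqn:round}
|y_a-t|\ge\frac t{5q}\quad\text{for at least $n/4$ indices $a$}.
\end{equation}
Suppose not. Then $|y_a-t|<t/(5q)$ for more than $n/4$ odd indices and for some even index $b$. One of these odd indices $a$ has $1\le k_a\le4m/n$. The ratio $k_b/k_a=(1+1/q)y_b/y_a$ lies strictly between $1$ and $1+2/q$. Hence $0<k_b-k_a<8m/(nq)<1$, which is impossible for integers.

If $m\le c_1r^2$ with $c_1$ small enough, then $r\ge r_0$ and $n\ge2m$. At least half of the $y_a$ then vanish, so (\ref{eqn:round}) also holds for rescaled selections. The rest of the argument for large rank applies to both kinds of selection.

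If $y$ has fewer than $r/2$ nonzero entries, then $\rank\Ph<r/2$ and $\|D\|_F^2\ge r/2$, as required. Assume otherwise. Choose $t\ge0$ so that $tn/(2r)$ is the $r$th largest eigenvalue of $A(y)$. Then $A(y-t\one)$ has at least $r$ nonnegative and at least $r$ nonpositive eigenvalues.

The vector $y-t\one$ has at least $r/2$ nonzero entries, by assumption if $t=0$ and by (\ref{eqn:round}) if $t>0$. So there is $\sigma_0>0$ with $\Phi((y-t\one)/\sigma_0)=r/2$. Property (c) applies at $\sigma_0$, and $G((y-t\one)/\sigma)\to\im I$ as $\sigma\to\infty$. By continuity, there is $\sigma\ge\sigma_0$ for which
\[
A=A\big((y-t\one)/\sigma\big),\qquad G=(A-\im I)^{-1}
\]
satisfy $\|G-\im I\|_F=\sqrt r/50$. Since $\Phi((y-t\one)/\sigma)\le r/2<n/4$, inequality (\ref{eqn:round}) implies
\begin{equation}\label{eqn:ts}
t/\sigma\le5q\sqrt{2r/n}.
\end{equation}

We next bound $[G,P]$ from below. Let $t_1,\dots,t_{2r}$ be the eigenvalues of $A$. Since $\sum_jt_j^2/(1+t_j^2)=r/2500$, fewer than $r/2$ of them lie outside $[-1,1]$. For each $j$ there are thus at least $r/2$ indices $l$ with $t_jt_l\le0$ and $|t_l|\le1$. Consequently,
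\[
v(G)^2=\frac1{4r}\sum_{j,l}\frac{(t_j-t_l)^2}{(1+t_j^2)(1+t_l^2)}
\ge\frac1{16}\sum_j\frac{t_j^2}{1+t_j^2}=\frac r{200^2}.
\]
Property (b) now gives
\begin{equation}\label{eqn:comlow}
\|[G,P]\|_F\ge10^{-3}\sqrt r .
\end{equation}

It remains to bound the same commutator in terms of $D$. Let $F=(BAB-\im I)^{-1}$, so that $\|F\|_2\le1$. The projection $\Ph$ commutes with
\[
BA(y)B=\sigma BAB+\frac{tn}{2r}I+4tn\Delta P .
\]
It follows that $[F,\Ph]=-F[BAB,\Ph]F=(4tn\Delta/\sigma)F[D,\Ph]F$. Using $P=\Ph+D$ and (\ref{eqn:ts}), we obtain
\begin{equation}\label{eqn:comup}
\|[F,P]\|_F\le\left(2+30q\sqrt{rn}\,\Delta\right)\|D\|_F .
\end{equation}
Since $B$ commutes with $P$, we have $[F,P]=-FB[A,P]BF$. Also $[G,P]=-G[A,P]G$. Therefore
\[
[G,P]=(GAB-\im GB^{-1})\,[F,P]\,(BAG-\im B^{-1}G).
\]
Each outer factor has spectral norm at most $\sqrt5+1$. Combining this with (\ref{eqn:qn}), (\ref{eqn:comlow}) and (\ref{eqn:comup}) gives
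\[
\|D\|_F\gtrsim\frac{\sqrt r}{1+\sqrt r\,\Delta/\epsilon}\gtrsim\min\left\{\sqrt r,\frac\epsilon\Delta\right\}.
\]

\paragraph{Bounded rank.}
Let $r<r_0$. Take $n=2r$, $q=100m$, and
\[
z_{2j-1}=\frac{\mathbf e_j+\mathbf e_{r+j}}{\sqrt2},\qquad
z_{2j}=\frac{\mathbf e_j-\mathbf e_{r+j}}{\sqrt2},\qquad j=1,\dots,r .
\]
These vectors satisfy (a). The matrix $\Lh$ is a direct sum of $2\times2$ blocks on the planes spanned by $\mathbf e_j$ and $\mathbf e_{r+j}$. With $\gamma=8r\Delta$, each nonzero block is a positive multiple of
\[
\begin{pmatrix}1+\gamma&u\sqrt{1+\gamma}\\u\sqrt{1+\gamma}&1\end{pmatrix},
\qquad
u=\frac{(q+1)k_{2j-1}-qk_{2j}}{(q+1)k_{2j-1}+qk_{2j}} .
\]
If $k_{2j-1}=k_{2j}$, then $u=1/(2q+1)$. Otherwise $|u|\ge(q-m)/((q+1)m)$. In both cases $|u|\ge1/(201m)$.

The leading eigenvalue of such a block is simple. Its eigenvector makes an angle $\vartheta\in(0,\pi/4)$ with $\mathbf e_j$, where $\tan2\vartheta=2|u|\sqrt{1+\gamma}/\gamma$. Thus $\sin\vartheta\gtrsim\min\{1,1/(mr\Delta)\}$. The unit vector $\vh_1$ is a combination of leading eigenvectors of distinct nonzero blocks, so
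\[
\|D\|_F\ge\|D\vh_1\|=\|Q\vh_1\|\gtrsim\min\left\{1,\frac1{mr\Delta}\right\}.
\]
Since $r<r_0$ and $\epsilon\le r/m$, this is the required bound. \qed

\end{document}
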